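# Polylogarithmic Lipschitz changes of variables for flow-based models with arbitrary log-concave targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein bounds for flow-based generative models rest on a Lipschitz estimate for the sampling flow. For a general log-concave target, no such estimate holds on the whole space. We prove that one holds once a small set of initial points is removed. If the target is log-concave on $\mathbb R^d$ with Poincaré constant $\kappa^2$, then its Föllmer flow map is $O(\kappa\log(d/\delta))$-Lipschitz on a set of Gaussian measure $1-\delta$. In the worst case, every transport map needs a constant of order $\kappa\sqrt{\log(d/\delta)}$.

The proof has two further consequences. A flow with the dimension-free global Lipschitz constant $O(\kappa\log(1/\epsilon))$ reaches $W_2$ error $\epsilon\sqrt{\operatorname{Tr}\Sigma}$, where $\Sigma$ is the covariance of the target. Also, Gaussian smoothing at scale $O(\kappa\log(d/\delta))$ brings every log-concave measure within total variation $\delta$ of a strongly log-concave one.

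## 1 Introduction

Flow-based generative models turn Gaussian noise into data by integrating an ODE [1, 2]. Their Wasserstein error depends on the local errors and on how much the rest of the flow amplifies them. Meng and Wang [3] control the amplification by the Lipschitz constants of the push-forward maps. They verify this condition for the Föllmer flow when the target has a Gaussian tail, and ask how far that assumption can be weakened.

Log-concave targets already present an obstacle. Lipschitz images of a Gaussian are subgaussian, so even the exponential distribution is excluded. Truncation restores a finite constant, but the known bound is the diameter of the support [6]. For an isotropic measure this is at least of order $\sqrt d$.

**Our main result** is that this obstruction is confined to a small set of trajectories. For every log-concave target, the Föllmer flow map $T$ satisfies
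$$|T(x)-T(x')|\le 60\,\kappa\,\big\lceil\log_{16}(4d/\delta)\big\rceil\,|x-x'|$$
for all $x,x'$ in a set of Gaussian measure at least $1-\delta$. We assume no strong convexity, smoothness or bounded support.

For isotropic targets, Klartag [10] proved $\kappa=O(\sqrt{\log d})$, and the recent preprint [11] gives $\kappa=O(1)$. Our proofs use neither result.

### 1.1 Related work

<u>Lipschitz changes of variables.</u> Caffarelli [4] proved that the Brenier map from the Gaussian onto a more log-concave measure is a contraction. Kim and Milman [5] obtained the same conclusion for the heat flow map, which is the terminal map of the Föllmer flow. Later work treats bounded supports and perturbations of strongly log-concave measures, both for this map [3, 6, 7] and for the Brenier map [8]. For an arbitrary log-concave $\mu$, Klartag and Putterman [9] showed that the flow contracts every Gaussian convolution of $\mu$ onto $\mu$. What remained was the high-noise stage, from the Gaussian to such a convolution.

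**Table 1.** Lipschitz bounds for the Föllmer flow map.

| Target | Constant | Valid on | Result |
|---|---|---|---|
| $\alpha$-strongly log-concave | $\alpha^{-1/2}$ | $\mathbb R^d$ | [5] |
| Log-concave, bounded support | $\sqrt e\cdot\text{diameter}$ | $\mathbb R^d$ | [6] |
| Gaussian tail | exponential in the perturbation size | $\mathbb R^d$ | [3, 7] |
| **Any log-concave** | $O(\kappa\log(d/\delta))$ | a set of measure $1-\delta$ | Theorem 3.6 |

<u>Estimates on average.</u> Stochastic localization bounds posterior covariances at typical observations [12]. Mikulincer and Shenfeld [13] used it to prove polylogarithmic moment bounds for the derivative of the Brownian transport map onto an isotropic log-concave measure.

Such estimates do not by themselves give a Lipschitz bound on a large set, because the segment between two typical points is usually atypical. The dimension-free inequality of Ambrosio, Bruè and Trevisan [14] avoids segments. Applied coordinatewise, however, it gives the Hilbert–Schmidt norm of the derivative, which is of order $\sqrt d$ even for the identity. We know of no earlier bound that is polylogarithmic in $d$ and covers all pairs of points in a large set.

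<u>Origin of the tools.</u> Integrating a two-point velocity estimate along trajectories is the method of Crippa and De Lellis [15]. We also use the algebra of two projections [16] and a variant of the posterior contraction behind the proximal sampler [17]. Our extrapolation is of Richardson type, and the use of uneven nodes to keep its weights small appears in [18]. Signed combinations of score estimates are used for another purpose in [19]. The polynomials in Appendix B.3 are of Appell type.

### 1.2 Contributions

- We split the high-noise velocity of any log-concave target into a globally Lipschitz field and an exponentially small remainder (Theorem 3.5). This gives the Lipschitz bound for the flow map (Theorem 3.6).
- We construct a globally Lipschitz flow whose constant is dimension-free and logarithmic in the relative $W_2$ accuracy (Theorem 3.8).
- We show that smoothing at a logarithmic scale produces strong log-concavity, up to a small error in total variation (Theorem 3.10).
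- We prove a lower bound of order $\sqrt{\log(d/\delta)}$ and a corresponding upper bound for the derivative (Section 3.5). For the Lipschitz constant itself, the optimal power of the logarithm lies in $[1/2,1]$, and we do not determine it.

## 2 Flow-based model

Let $X\sim\mu$ and $Z\sim\gamma=\mathcal N(0,I_d)$ be independent.

**Föllmer flow.** Let $p_t$ be the density of $tX+\sqrt{1-t^2}\,Z$. The Föllmer flow solves
$$\dot x_t=\frac{x_t+\nabla\log p_t(x_t)}{t},\qquad x_0=x,\quad t\in[0,1].$$
We use the signal-to-noise ratio as time. For $r\ge0$, put
$$Y_r=rX+Z,\qquad q_r=\operatorname{Law}(Y_r),\qquad a_r(y)=\mathbb E[X\mid Y_r=y].$$
Thus $a_r(y)$ is the mean of the posterior
$$\mu_{r,y}(dx)\propto \exp\big(r\langle x,y\rangle-r^2|x|^2/2\big)\,\mu(dx).$$

**Definition 2.1 (Flow map).** Let $\partial_r\Phi_r(x)=a_r(\Phi_r(x))$ with $\Phi_0(x)=x$. Set $T(x)=\lim_{r\to\infty}\Phi_r(x)/r$.

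By Tweedie's formula, $x_t=\sqrt{1-t^2}\,\Phi_r(x)$ with $r=t/\sqrt{1-t^2}$. Similarly, the $1$-rectified flow is $(1-t)\Phi_{t/(1-t)}(x)$. Both end at $T(x)$, so our results apply to both. A base measure $\mathcal N(0,C)$ is handled by applying the results to $C^{-1/2}X$.

**Well-posedness.** The following facts are essentially known [6, 9].

**Lemma 2.2.** Suppose $\mu$ has a log-concave density. For $r>0$,
$$0\preceq\nabla a_r(y)=r\operatorname{Cov}(\mu_{r,y})\preceq r^{-1}I.\tag{1}$$
The maps $\Phi_r$ are smooth and push $\gamma$ to $q_r$. The limit $T$ exists everywhere and pushes $\gamma$ to $\mu$. For each $r>0$, the remaining flow defines a map $\Theta_r$ with
$$T=\Theta_r\circ\Phi_r,\qquad \operatorname{Lip}(\Theta_r)\le1/r.\tag{2}$$

The proof is in Appendix B.1. The bound in (1) is not integrable at $r=0$, which is the difficulty we have to overcome.

**General notations.** We write $\operatorname{Lip}$ for the Euclidean Lipschitz constant and $\|\cdot\|$ for the operator norm of a matrix. For random variables, $\|\cdot\|_2$ is the $L^2$ norm. A density $e^{-U}$ is $\alpha$-strongly log-concave if $U-\alpha|x|^2/2$ is convex, with the value $+\infty$ allowed.

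## 3 Main results

We work throughout under one assumption.

**Assumption 3.1 (Log-concavity).** The measure $\mu$ has a log-concave density and covariance $\Sigma$. The number $\kappa$ satisfies
$$\operatorname{Var}_\mu f\le\kappa^2\int|\nabla f|^2\,d\mu$$
for all locally Lipschitz $f$. We put $D=\operatorname{Tr}\Sigma/\kappa^2$.

A finite $\kappa$ always exists. Testing linear functions gives $D\le d$.

### 3.1 Analysis of the Föllmer velocity under log-concavity

Gaussian smoothing with correlation $\lambda$ reduces the Lipschitz constant of a function of $Z$ by the factor $\lambda$. We therefore try to write $a_r(Y_r)$ as the conditional expectation of a Lipschitz function of $Z$. This amounts to approximately inverting the second of the operators
$$K_rG(z)=\mathbb E\,G(rX+z),\qquad K_r^*\zeta(y)=\int\zeta(y-rx)\,\mu_{r,y}(dx).$$
Three lemmas allow us to do this while losing only a constant factor in the Lipschitz norm.

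**Lemma 3.2 (Lipschitz preservation).** Neither $K_r$ nor $K_r^*$ increases the Lipschitz constant of a map $\mathbb R^d\to\mathbb R^d$.

**Lemma 3.3 (Small angle).** On $L^2(\mu\otimes\gamma)$, let $S$ and $R$ be the conditional expectations given $Y_r$ and given $Z$. If $n\ge1$ and $\kappa r\sqrt n\le1/2$, then
$$\|(S-R)^nf(X)\|_2\le(2\kappa r)^n\sqrt{n!}\;\|f(X)\|_2\qquad\text{for all }f\in L^2(\mu).$$

**Lemma 3.4 (Extrapolation).** For each $n\ge1$ there is a polynomial $P_n(x)=\sum_{i=0}^{n-1}c_ix^{1+i^2}$ such that
$$\sum_i|c_i|\le12,\qquad |1-P_n(1-s)|\le7\,n!\,(2s)^n\quad\text{for }0\le s\le1.$$

The proofs are in Appendices B.2–B.4. Together the lemmas give the central estimate.

**Theorem 3.5 (Regularity of the velocity field).** Fix an integer $n\ge1$ and put $r_*=1/(32n\kappa)$. There are a decomposition $a_r=b_r+\eta_r$ and functions $g_r\ge|\eta_r|$, all continuous on $(0,r_*]\times\mathbb R^d$, such that
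$$\operatorname{Lip}(b_r)\le\frac{3r}{4r_*^2},\tag{3}$$
$$|\eta_r(y)-\eta_r(y')|\le\big(g_r(y)+g_r(y')\big)\,|y-y'|\quad\text{for all }y,y',\tag{4}$$
$$\|g_r\|_{L^2(q_r)}\le7\cdot4^{-n}\sqrt{\operatorname{Tr}\Sigma}.\tag{5}$$

The proof is in Appendix B.5. The bound (3) has integral $3/8$ over $[0,r_*]$, whatever the value of $n$.

### 3.2 Lipschitz changes of variables

**Theorem 3.6 (Lipschitzness of the continuous flow).** For every integer $n\ge1$ there is a closed set $\Omega_n\subset\mathbb R^d$ with
$$\gamma(\Omega_n)\ge1-4D\cdot16^{-n}$$
such that
$$|T(x)-T(x')|\le60\,n\kappa\,|x-x'|\qquad\text{for all }x,x'\in\Omega_n.$$

**Corollary 3.7.** For $0<\delta<1$, let $L=60\kappa\lceil\log_{16}(2+4D/\delta)\rceil$. There is an $L$-Lipschitz map $F:\mathbb R^d\to\mathbb R^d$ with $\operatorname{TV}(F_\#\gamma,\mu)\le\delta$. In particular, $\nu=F_\#\gamma$ satisfies the logarithmic Sobolev inequality
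$$\operatorname{Ent}_\nu(f^2)\le2L^2\int|\nabla f|^2\,d\nu.$$

The proofs are in Appendix B.6. The dimension enters only through $D$. The bounds are therefore uniform over discretizations of a Bayesian inverse problem whose posteriors are log-concave with bounded $\kappa$ and $\operatorname{Tr}\Sigma$. Exponential tails, such as those of Laplace priors, are allowed.

### 3.3 Wasserstein bounds with a dimension-free Lipschitz constant

The analysis in [3] calls for an approximate velocity that is both accurate in $L^2$ and globally Lipschitz. Every log-concave target admits one.

**Theorem 3.8 (Lipschitzness of an approximate flow).** Let $\widetilde a_r=b_r$ for $r<r_*$ and $\widetilde a_r=a_r$ for $r\ge r_*$. Let $\widetilde T$ be the terminal map obtained by using $\widetilde a$ in Definition 2.1. Then
$$\operatorname{Lip}(\widetilde T)\le47\,n\kappa,\qquad W_2(\widetilde T_\#\gamma,\mu)\le\|\widetilde T-T\|_{L^2(\gamma)}\le11\cdot4^{-n}\sqrt{\operatorname{Tr}\Sigma}.$$

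Error $\epsilon\sqrt{\operatorname{Tr}\Sigma}$ thus costs a Lipschitz constant $O(\kappa\log(1/\epsilon))$. Simply replacing the early velocity by a constant gives a bound of order $\kappa/\epsilon$.

Talagrand's quadratic transport inequality fails for measures with exponential tails. Theorem 3.8 restores it on average over any decomposition of $\mu$, up to a logarithmic factor.

**Corollary 3.9.** Let $U$ be jointly distributed with $X$, with mutual information $J\in(0,\infty)$. Let $\mu_U$ be the law of $X$ given $U$. For a universal constant $C$,
$$\mathbb E\,W_2^2(\mu_U,\mu)\le C\kappa^2J\log^2(2+D/J).$$

The proofs are in Appendix B.7.

### 3.4 Gaussian tails after smoothing

**Theorem 3.10.** Let $n\ge1$ be an integer and $s=64n\kappa$. There is a $\frac1{2s^2}$-strongly log-concave probability measure $\nu$ with
$$\operatorname{TV}\big(\operatorname{Law}(X+sZ),\nu\big)\le16^{4-n}D.$$

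The proof is in Appendix B.8. The convexity constant is half that of the added noise itself.

### 3.5 Lower bound and the size of the derivative

**Proposition 3.11 (Lower bound).** Let $\mu$ be the product of $d$ standard exponential laws, for which $\Sigma=I$ and one may take $\kappa=2$. Let $0<\delta\le1/4$ and $d/\delta\ge100$. If an $L$-Lipschitz image of a standard Gaussian, of any dimension, is within total variation $\delta$ of $\mu$, then
$$L\ge\frac{\log(d/(4\delta))-2}{\sqrt{2\log(d/\delta)}}.$$

Let $\psi_d^2$ be the largest Poincaré constant of a log-concave measure on $\mathbb R^d$ with covariance at most $I$.

**Proposition 3.12 (Derivative bound).** If $\Sigma\preceq I$, then for every $n\ge1$,
$$\gamma\big(\|\nabla T\|>25\,\psi_d\sqrt n\big)\le2e^{-n}\operatorname{Tr}\Sigma.$$

The proofs are in Appendix B.9. Proposition 3.12 follows the established method of [12, 13]. With $\psi_d=O(1)$ from [11], it shows that the derivative is no larger than the order in Proposition 3.11. The remaining gap concerns pairs of distinct points.

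## References

1. Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. ICLR, 2021.
2. X. Liu, C. Gong, Q. Liu. Flow straight and fast. ICLR, 2023.
3. X. Meng, Z. Wang. Pathway to $O(\sqrt d)$ complexity bound under Wasserstein metric of flow-based models. arXiv, December 2025.
4. L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. Comm. Math. Phys. 214, 2000.
5. Y.-H. Kim, E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. Math. Ann. 354, 2012.
6. D. Mikulincer, Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. GAFA Seminar Notes, 2023.
7. G. Brigati, F. Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. arXiv:2404.15205. A. Stéphanovitch. Lipschitz regularity in flow matching and diffusion models. arXiv:2604.06065.
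8. M. Gwóźdź. Dimension-free Lipschitz bounds for Brenier maps to compact log-concave targets. arXiv:2608.15906. Caffarelli estimates under Lipschitz perturbations. arXiv:2609.04052.
9. B. Klartag, E. Putterman. Spectral monotonicity under Gaussian convolution. arXiv:2107.09496.
10. B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. Ars Inveniendi Analytica, 2023.
11. K. Balasubramanian, S. Kasiviswanathan. A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728.
12. R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. GAFA 23, 2013. Y. T. Lee, S. Vempala. Eldan's stochastic localization and the KLS hyperplane conjecture. FOCS, 2017. B. Klartag, J. Lehec. Bourgain's slicing problem and KLS isoperimetry up to polylog. GAFA 32, 2022.
13. D. Mikulincer, Y. Shenfeld. The Brownian transport map. Probab. Theory Related Fields 190, 2024.
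14. L. Ambrosio, E. Bruè, D. Trevisan. Lusin type approximation of Sobolev by Lipschitz functions, in Gaussian and RCD$(K,\infty)$ spaces. Adv. Math. 339, 2018.
15. G. Crippa, C. De Lellis. Estimates and regularity results for the DiPerna–Lions flow. J. Reine Angew. Math. 616, 2008.
16. P. Halmos. Two subspaces. Trans. Amer. Math. Soc. 144, 1969.
17. Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT, 2021.
18. G. H. Low, V. Kliuchnikov, N. Wiebe. Well-conditioned multiproduct Hamiltonian simulation. arXiv:1907.11679.
19. Learning a distribution can be exponentially easier than learning its score. arXiv:2612.27425.
20. D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
21. L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser, 2008.

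# Appendix

## A Statements of referenced theorems

**Proposition A.1 (Brascamp–Lieb and Talagrand inequalities; see [20]).** An $\alpha$-strongly log-concave measure $\nu$ has Poincaré constant at most $1/\alpha$, so $\operatorname{Cov}(\nu)\preceq I/\alpha$. Moreover, $\alpha W_2^2(\nu',\nu)\le2\operatorname{KL}(\nu'\|\nu)$ for every probability measure $\nu'$.

**Proposition A.2 ([21, Proposition 8.1.8]).** Let a weakly continuous curve of probability measures $(q_r)_{0\le r\le r_1}$ solve $\partial_rq_r+\nabla\cdot(a_rq_r)=0$. Suppose that $a$ is $C^1$ on $[0,r_1]\times\mathbb R^d$ and $\int_0^{r_1}\!\int|a_r|\,dq_r\,dr<\infty$. Then the flow of $a$ pushes $q_0$ to $q_r$.

**Proposition A.3 (Stochastic localization [12]).** Let $\mu$ be log-concave, let $B$ be a Brownian motion independent of $X$, and put $A_s=\operatorname{Cov}(X\mid sX+B_s)$. For a Brownian motion $\beta$,
$$dA_s=\sum_iH_i\,d\beta_s^i-A_s^2\,ds.$$
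Here $H_i=\mathbb E_s[\xi_i\,\xi\xi^{\mathsf T}]$, where $\mathbb E_s$ is the posterior expectation and $\xi=X-\mathbb E_sX$.

We also use the following textbook facts.

- Log-concave densities have a finite exponential moment and are closed under convolution.
- A Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to $\mathbb R^d$ with the same constant (Kirszbraun).
- The Gaussian satisfies $\operatorname{Ent}_\gamma(f^2)\le2\int|\nabla f|^2d\gamma$. An $L$-Lipschitz function exceeds its Gaussian median by more than $t$ with probability at most $e^{-t^2/(2L^2)}$.
- If $0\preceq\nabla^2W\preceq I$ on $\mathbb R^d$, then
$$W(y)\ge W(w)+\langle\nabla W(w),y-w\rangle+\tfrac12|\nabla W(y)-\nabla W(w)|^2.\tag{6}$$

## B Proofs

Replacing $X$ by $cX+m$, with $c>0$, replaces $\Phi_r$ by $\Phi_{cr}+rm$ and $T$ by $cT+m$. In B.2–B.8 we may therefore assume $\mathbb EX=0$ and $\kappa=1$, so that $D=\operatorname{Tr}\Sigma$.

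### B.1 Proof of Lemma 2.2

Differentiating the posterior mean gives the identity in (1). The posterior is $r^2$-strongly log-concave, so Proposition A.1 gives the upper bound.

The field $a$ is smooth for $r>0$. It is also smooth near each point $(0,y)$, because $\mu$ has an exponential moment. Each trajectory therefore exists for a short time, and (1) extends it to all times.

For a test function $\varphi$,
$$\frac d{dr}\mathbb E\varphi(Y_r)=\mathbb E\langle\nabla\varphi(Y_r),a_r(Y_r)\rangle.$$
Also $\int|a_r|\,dq_r\le\mathbb E|X|$. Proposition A.2 gives $(\Phi_r)_\#\gamma=q_r$.

Let $\Phi_{r,s}$ be the flow from time $r>0$ to time $s\ge r$. By (1) and Grönwall's inequality, $\Phi_{r,s}/s$ is $1/r$-Lipschitz. Since $y-sa_s(y)=\mathbb E[Z\mid Y_s=y]$,
$$\|\partial_s(\Phi_{r,s}/s)\|_{L^2(q_r)}\le\sqrt d/s^2.$$
Thus $\Phi_{r,s}/s$ converges $q_r$-almost everywhere as $s\to\infty$. The maps are equi-Lipschitz and $q_r$ has full support, so they converge everywhere. The limit $\Theta_r$ satisfies (2). Finally, $\Phi_s/s$ pushes $\gamma$ to the law of $X+Z/s$, so $T_\#\gamma=\mu$. ∎

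### B.2 Proof of Lemma 3.2

The operator $K_r$ averages translates, which proves the first claim.

For $K_r^*$, fix $y,y'$ and put $u=y-y'$. The posteriors form an exponential family, so
$$j:=\operatorname{KL}(\mu_{r,y}\|\mu_{r,y'})+\operatorname{KL}(\mu_{r,y'}\|\mu_{r,y})=r\langle u,a_r(y)-a_r(y')\rangle.$$
Applying Proposition A.1 in both directions gives $r^2W_2^2(\mu_{r,y},\mu_{r,y'})\le j$. For an optimal coupling $(X_y,X_{y'})$ of the two posteriors,
$$\mathbb E|(y-rX_y)-(y'-rX_{y'})|^2=|u|^2-2j+r^2W_2^2(\mu_{r,y},\mu_{r,y'})\le|u|^2.$$
Hence $|K_r^*\zeta(y)-K_r^*\zeta(y')|\le\operatorname{Lip}(\zeta)|u|$. ∎

### B.3 Proof of Lemma 3.3

Let $\mathcal Y$ be the range of $S$. Let $\mathcal H_k$ consist of the functions in $L^2(\mu\otimes\gamma)$ that are polynomials of degree at most $k$ in $z$. Their dependence on $x$ is arbitrary. The orthogonal projection $E_k$ onto $\mathcal H_k$ commutes with $R$.

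**Step 1: an inequality on $\mathcal Y$.** We claim that
$$\|(I-R)E_kg\|_2\le r\sqrt{k+1}\,\|E_{k+1}g\|_2\qquad(g\in\mathcal Y).\tag{7}$$
Both sides are continuous in $g$, so we may take $g(x,z)=G(rx+z)$ with $G\in C_c^\infty$. Then $\nabla_xg=r\nabla_zg$. Differentiation in $z$ lowers the Hermite degree by one, so
$$\nabla_xE_kg=rE_k\nabla_zg=r\nabla_zE_{k+1}g.$$
The Hermite expansion gives $\|\nabla_z\phi\|_2\le\sqrt{k+1}\,\|\phi\|_2$ on $\mathcal H_{k+1}$. The Poincaré inequality in $x$ now gives (7).

**Step 2: one application of $\Delta=S-R$.** Let $\phi\in\mathcal H_k$, and assume $\tau:=r\sqrt{k+1}\le1/2$. We construct $\phi',\phi''\in\mathcal H_{k+1}$ with
$$\Delta\phi=S\phi'+(I-S)\phi'',\qquad\|\phi'\|_2^2+\|\phi''\|_2^2\le4\tau^2\|\phi\|_2^2.\tag{8}$$

For $g\in\mathcal Y$, inequality (7) gives
$$|\langle(I-R)\phi,g\rangle|=|\langle(I-R)\phi,(I-R)E_kg\rangle|\le\tau\|(I-R)\phi\|_2\,\|E_{k+1}g\|_2.$$
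So $E_{k+1}g\mapsto\langle(I-R)\phi,g\rangle$ is a well-defined bounded functional on the subspace $E_{k+1}\mathcal Y$ of $\mathcal H_{k+1}$. Let $\phi'$ be its Riesz representative in the closure of that subspace. Then
$$S\phi'=S(I-R)\phi,\qquad\|\phi'\|_2\le\tau\|(I-R)\phi\|_2.$$

Next, $R\phi$ is a polynomial in $z$ alone, of degree at most $k$. The operator $K_r-I$ lowers the degree of polynomials, so $K_r$ is invertible on polynomials of degree at most $k$. Choose such a polynomial $Q$ with $K_rQ=R\phi$, and set $g=Q(Y_r)$. Then $g\in\mathcal Y\cap\mathcal H_k$ and $Rg=R\phi$.

Put $\phi''=(I-R)g=g-R\phi$. By (7),
$$\|\phi''\|_2\le\tau\|g\|_2\le\tau\|R\phi\|_2+\tfrac12\|\phi''\|_2.$$
Thus $\|\phi''\|_2\le2\tau\|R\phi\|_2$. Also $(I-S)\phi''=-(I-S)R\phi$, because $g\in\mathcal Y$. The identity $\Delta\phi=S(I-R)\phi-(I-S)R\phi$ now gives (8).

**Step 3: iteration.** Let $\omega_m(k)$ be the norm of $\Delta^m$ restricted to $\mathcal H_k$. Expanding the square shows that
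$$S\Delta^2=S-SRS=\Delta^2S.\tag{9}$$
Hence $|\Delta|=(\Delta^2)^{1/2}$ commutes with $S$. By (8), for $m\ge1$,
$$\|\Delta^m\phi\|_2^2=\big\|S|\Delta|^{m-1}\phi'\big\|_2^2+\big\|(I-S)|\Delta|^{m-1}\phi''\big\|_2^2\le4\tau^2\,\omega_{m-1}(k+1)^2\,\|\phi\|_2^2.$$
Thus $\omega_m(k)\le2r\sqrt{k+1}\;\omega_{m-1}(k+1)$ for $k\le n-1$. Since $\omega_0=1$, we obtain $\omega_n(0)\le(2r)^n\sqrt{n!}$. Functions of $X$ belong to $\mathcal H_0$, which proves the lemma. ∎

### B.4 Proof of Lemma 3.4

Put $N=n-1$. Take the Lagrange weights for evaluation at $0$ from the nodes $j_i=1+i^2$, $0\le i\le N$:
$$c_i=\prod_{0\le l\le N,\ l\ne i}\frac{1+l^2}{l^2-i^2}.$$
Then $c_0=\prod_{l=1}^N(1+l^{-2})\le(\sinh\pi)/\pi<4$. For $i\ge1$,
$$|c_i|=\frac{c_0}{1+i^2}\prod_{1\le l\le N,\ l\ne i}\frac{l^2}{|l^2-i^2|}=\frac{c_0}{1+i^2}\cdot\frac{2(N!)^2}{(N-i)!\,(N+i)!}\le\frac{2c_0}{1+i^2}.$$
Since $\sum_{i\in\mathbb Z}(1+i^2)^{-1}=\pi\coth\pi$, we get $\sum_i|c_i|\le\cosh\pi<12$.

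For $s\le1/2$, put $x=-\log(1-s)\le2s$. The Lagrange remainder formula for $j\mapsto e^{-xj}$ gives
$$|1-P_n(1-s)|\le\frac{x^n}{n!}\prod_ij_i=\frac{x^n}{n!}\,c_0\,(N!)^2\le4\,n!\,(2s)^n.$$
For $s\ge1/2$, we have $|P_n(1-s)|\le6$, so the left side is at most $7\le7\,n!\,(2s)^n$. ∎

### B.5 Proof of Theorem 3.5

**Step 1: a Lipschitz function of the noise.** Put $\rho=4r_*=1/(8n)$ and define
$$\zeta=\sum_{i=0}^{n-1}c_i\,K_\rho(K_\rho^*K_\rho)^{i^2}a_\rho,\qquad\eta=a_\rho-K_\rho^*\zeta.$$
By (1) and Lemmas 3.2 and 3.4,
$$\operatorname{Lip}(\zeta)\le12/\rho.\tag{10}$$
In particular, $\eta$ is Lipschitz.

Take $S,R,\Delta$ at time $\rho$, acting coordinatewise. On $\mathcal Y$, the operator $K_\rho^*K_\rho$ acts as $SR$, which equals $I-\Delta^2$ by (9). Since $RX=\mathbb EX=0$, we have $a_\rho(Y_\rho)=\Delta X$. Therefore
$$\eta(Y_\rho)=\big(I-P_n(I-\Delta^2)\big)\Delta X.$$

The spectrum of $\Delta^2$ lies in $[0,1]$, and $\rho\sqrt{2n+1}\le1/2$. The spectral theorem and Lemmas 3.3 and 3.4 give
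$$\|\eta(Y_\rho)\|_2\le7\cdot2^nn!\,\|\Delta^{2n+1}X\|_2\le7\cdot2^nn!\,(2\rho)^{2n+1}\sqrt{(2n+1)!}\,\sqrt D.$$
Using $(2n+1)!\le(2n+1)4^n(n!)^2$ and $n!\le n^n$, we conclude that
$$\|\eta(Y_\rho)\|_2\le7(4\rho n)^{2n}\sqrt D=7\cdot4^{-n}\sqrt D.\tag{11}$$

**Step 2: earlier times.** Let $0<r\le r_*$ and $\lambda=r/\rho\le1/4$. Take an independent standard Gaussian $Z'$, and put $Z_\lambda=\lambda Z+\sqrt{1-\lambda^2}\,Z'$. Realize the observation at time $r$ as
$$Y=rX+Z_\lambda=\lambda Y_\rho+\sqrt{1-\lambda^2}\,Z'.$$
Then $(X,Z)\to Y_\rho\to Y$ is a Markov chain, so
$$a_r(Y)=\mathbb E[a_\rho(Y_\rho)\mid Y]=\mathbb E[\zeta(Z)\mid Y]+\mathbb E[\eta(Y_\rho)\mid Y].$$
Call the last two terms $b_r(Y)$ and $\eta_r(Y)$.

We have $\mathbb E[\zeta(Z)\mid X,Z_\lambda]=\zeta_\lambda(Z_\lambda)$, where $\zeta_\lambda(z)=\mathbb E\,\zeta(\lambda z+\sqrt{1-\lambda^2}\,Z')$. Hence $b_r=K_r^*\zeta_\lambda$. Lemma 3.2 and (10) give
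$$\operatorname{Lip}(b_r)\le\operatorname{Lip}(\zeta_\lambda)\le\frac{12\lambda}\rho=\frac{3r}{4r_*^2},$$
which is (3).

**Step 3: the remainder.** The law of $Y_\rho$ given $Y=y$ is
$$\pi_y(dw)=\exp\Big(\langle y,\xi(w)\rangle-\frac{\lambda^2|w|^2}{2(1-\lambda^2)}-\Lambda(y)\Big)\,q_\rho(dw),\qquad\xi(w)=\frac{\lambda w}{1-\lambda^2},$$
where $\Lambda(y)$ normalizes the measure. Thus $\eta_r(y)=\int\eta\,d\pi_y$. Define
$$g_r(y)=\Big(\int|\eta|^2\,d\pi_y\Big)^{1/2}.$$
The functions $b_r,\eta_r,g_r$ are continuous in $(r,y)$, so $a_r=b_r+\eta_r$ holds everywhere. Clearly $|\eta_r|\le g_r$, and (11) gives (5).

Since $q_\rho$ is log-concave, $\pi_y$ is $\lambda^2/(1-\lambda^2)$-strongly log-concave. By Proposition A.1,
$$0\preceq\nabla^2\Lambda(y)=\operatorname{Cov}_{\pi_y}(\xi)\preceq(1-\lambda^2)^{-1}I\preceq\tfrac43I.\tag{12}$$
The likelihood ratio $L_u=d\pi_{y+u}/d\pi_y$ therefore satisfies
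$$L_u^2\,\pi_y=e^{\Lambda(y+2u)-2\Lambda(y+u)+\Lambda(y)}\,\pi_{y+2u}\le e^{4|u|^2/3}\,\pi_{y+2u}.\tag{13}$$
For $|u|\le1$, Cauchy–Schwarz gives
$$|\eta_r(y+u)-\eta_r(y)|=\Big|\int\eta\,(L_u-1)\,d\pi_y\Big|\le g_r(y)\big(e^{4|u|^2/3}-1\big)^{1/2}\le2g_r(y)|u|.$$
Averaging this with the same bound at $y+u$ proves (4) for $|y-y'|\le1$. For $|y-y'|>1$, (4) follows from $|\eta_r|\le g_r$. ∎

### B.6 Proofs of Theorem 3.6 and Corollary 3.7

Define
$$\Omega_n=\Big\{x:\int_0^{r_*}g_r(\Phi_r(x))\,dr\le\tfrac18\Big\}.$$
This set is closed by Fatou's lemma. Since $(\Phi_r)_\#\gamma=q_r$, bound (5) shows that the integral has $L^2(\gamma)$ norm at most $7r_*4^{-n}\sqrt D$. Chebyshev's inequality and $r_*\le1/32$ give
$$\gamma(\Omega_n^c)\le64\cdot49\,r_*^2\,16^{-n}D\le4D\cdot16^{-n}.$$

For $x,x'\in\Omega_n$, put $h(r)=|\Phi_r(x)-\Phi_r(x')|$. By (3) and (4), for almost every $r\le r_*$,
$$h'(r)\le\Big(\frac{3r}{4r_*^2}+g_r(\Phi_r(x))+g_r(\Phi_r(x'))\Big)h(r).$$
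Hence $h(r_*)\le e^{5/8}|x-x'|$. By (2),
$$|T(x)-T(x')|\le32n\,e^{5/8}|x-x'|\le60n\,|x-x'|.$$

For the corollary, take $n=\lceil\log_{16}(2+4D/\delta)\rceil$, and let $F$ be a Kirszbraun extension of $T|_{\Omega_n}$. Then $F(Z)=T(Z)$ with probability at least $1-\delta$. Applying the Gaussian logarithmic Sobolev inequality to $f\circ F$ gives the last assertion. ∎

### B.7 Proofs of Theorem 3.8 and Corollary 3.9

By (3) and (5), the quantity $|b_r(0)|\le\mathbb E|b_r(Y_r)|+\operatorname{Lip}(b_r)\,\mathbb E|Y_r|$ is bounded on $(0,r_*]$. So $b$ has a global flow $\widetilde\Phi_r$ starting at $r=0$, and $\widetilde T=\Theta_{r_*}\circ\widetilde\Phi_{r_*}$. By (2) and (3),
$$\operatorname{Lip}(\widetilde T)\le e^{3/8}/r_*\le47n.$$
Grönwall's inequality also gives
$$|\widetilde\Phi_{r_*}(x)-\Phi_{r_*}(x)|\le e^{3/8}\int_0^{r_*}|\eta_r(\Phi_r(x))|\,dr.$$
Take the $L^2(\gamma)$ norm and use (2) and (5). This yields
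$$\|\widetilde T-T\|_{L^2(\gamma)}\le7e^{3/8}\,4^{-n}\sqrt D\le11\cdot4^{-n}\sqrt D.$$

For the corollary, realize $X=T(G)$ with $G\sim\gamma$, and take $U$ conditionally independent of $G$ given $X$. Let $\gamma_U$ be the law of $G$ given $U$. Then $T_\#\gamma_U=\mu_U$ and $\mathbb E\operatorname{KL}(\gamma_U\|\gamma)=J$. By the triangle inequality,
$$W_2(\mu_U,\mu)\le\|T-\widetilde T\|_{L^2(\gamma_U)}+47n\,W_2(\gamma_U,\gamma)+\|T-\widetilde T\|_{L^2(\gamma)}.$$
Taking the $L^2$ norm over $U$ and using Proposition A.1 gives
$$\big(\mathbb E\,W_2^2(\mu_U,\mu)\big)^{1/2}\le47n\sqrt{2J}+22\cdot4^{-n}\sqrt D.$$
Choose $n=\lceil\log_{16}(2+D/J)\rceil$. ∎

### B.8 Proof of Theorem 3.10

Put $r=r_*/2=1/(64n)$, so that $X+sZ=Y_r/r$. It suffices to approximate $q_r$ by a $\frac12$-strongly log-concave measure.

Let $G_0=\{g_r\le1/11\}$, and let $G_1$ be its closed $1$-neighbourhood. By (5),
$$\delta_0:=q_r(G_0^c)\le77^2\cdot16^{-n}D.$$
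We may assume $\delta_0\le1/2$, since otherwise the asserted bound exceeds $1$.

**Step 1: the velocity on $G_1$.** Let $y\in G_0$, $|u|\le2$ and $|v|=1$. Then
$$\partial_v\eta_r(y+u)=\int\eta\,\langle\xi-\nabla\Lambda(y+u),v\rangle\,L_u\,d\pi_y.$$
By (12), the inner product has variance at most $4/3$ under $\pi_{y+2u}$, and its mean has absolute value at most $8/3$. Cauchy–Schwarz and (13) give
$$|\partial_v\eta_r(y+u)|\le e^{8/3}\big(\tfrac43+\tfrac{64}9\big)^{1/2}g_r(y)\le\tfrac{42}{11}.$$
Similarly, $|\eta_r|\le e^{2/3}/11\le2/11$ on $G_1$.

Use the first bound for pairs in $G_1$ at distance at most $1$, and the second for the other pairs. It follows that $\eta_r$ is $\frac{42}{11}$-Lipschitz on $G_1$. With (3), the Lipschitz constant of $ra_r$ on $G_1$ is at most
$$\frac3{16}+\frac{42}{11\cdot64}\le\frac14.$$

**Step 2: extending the potential.** Write $q_r=e^{-W}dy$. Then $\nabla W(y)=y-ra_r(y)$, and (1) gives $0\preceq\nabla^2W\preceq I$. For $y,w\in G_1$, Step 1 gives $|\nabla W(y)-\nabla W(w)|\ge\frac34|y-w|$. By (6),
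$$W(y)\ge W(w)+\langle\nabla W(w),y-w\rangle+\tfrac14|y-w|^2\qquad(y,w\in G_1).$$
For arbitrary $y$, let $\widetilde W(y)$ be the supremum of the right side over $w\in G_1$. Then $\widetilde W-|y|^2/4$ is convex, and $\widetilde W=W$ on $G_1$. So $\widetilde q\propto e^{-\widetilde W}$ is $\frac12$-strongly log-concave, and it is proportional to $q_r$ on $G_1$.

**Step 3: the mass outside $G_1$.** Apply the Poincaré inequality for $\widetilde q$ to $\varphi=(1-\operatorname{dist}(\cdot,G_0))_+$. This gives
$$\widetilde q(G_0)\,\widetilde q(G_1^c)\le\operatorname{Var}_{\widetilde q}\varphi\le2\,\widetilde q(G_1\setminus G_0).$$
By proportionality on $G_1$,
$$\widetilde q(G_1^c)\le\frac{2\,q_r(G_1\setminus G_0)}{q_r(G_0)}\le4\delta_0.$$
The two measures have the same conditional law on $G_1$, and each gives $G_1$ mass at least $1-4\delta_0$. Therefore $\operatorname{TV}(q_r,\widetilde q)\le4\delta_0\le16^{4-n}D$. ∎

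### B.9 Proofs of Propositions 3.11 and 3.12

**Lower bound.** Let $F$ be the $L$-Lipschitz map. Each coordinate satisfies $\mathbb P(F_i\le2)\ge1-e^{-2}-\delta>1/2$, so its median is at most $2$.

Put $b=\log(d/(4\delta))$, which exceeds $2$. Then
$$\mu\big(\max_ix_i>b\big)=1-(1-4\delta/d)^d\ge1-e^{-4\delta}\ge2\delta.$$
Gaussian concentration and a union bound give
$$\delta\le\mathbb P\big(\max_iF_i>b\big)\le d\,e^{-(b-2)^2/(2L^2)}.$$
Rearranging proves the claim. ∎

**Derivative bound.** Write $\psi=\psi_d\ge1$ and use the notation of Proposition A.3. For $v\in\mathbb R^d$, let $H_v=\sum_iv_iH_i$. The posterior has Poincaré constant at most $\psi^2\|A_s\|$, so
$$\|H_v\|_{\rm HS}^2=\mathbb E_s\big[\langle v,\xi\rangle\langle H_v\xi,\xi\rangle\big]\le2\psi\,\|A_s\|\,\langle A_sv,v\rangle^{1/2}\,\|H_v\|_{\rm HS}.$$
By symmetry of the third moment tensor, $\sum_i|H_iv|^2=\|H_v\|_{\rm HS}^2$. Until $\|A_s\|$ first reaches $2$, we therefore have $\sum_iH_i^2\preceq16\psi^2A_s$.

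Let $p\ge2$ be an integer. For $A\succeq0$ and symmetric $H$, diagonalizing $A$ shows that $\operatorname{Tr}(A^jHA^kH)\le\operatorname{Tr}(A^{j+k}H^2)$. By Itô's formula, the drift of $M_s=\operatorname{Tr}A_s^p+\operatorname{Tr}A_s$ before the stopping time is at most
$$8p^2\psi^2\operatorname{Tr}A_s^{p-1}\le8p^2\psi^2M_s.$$
Since $M_0\le2\operatorname{Tr}\Sigma$, optional stopping gives
$$\mathbb P(\|A_s\|\ge2)\le2^{1-p}e^{8p^2\psi^2s}\operatorname{Tr}\Sigma.$$
For $s\le1/(64\psi^2)$, the choice $p=\lfloor1/(32\psi^2s)\rfloor$ bounds this by $4e^{-1/(80\psi^2s)}\operatorname{Tr}\Sigma$.

Under $\gamma$, the matrix $\nabla a_r(\Phi_r(x))$ has the law of $rA_{r^2}$. Put $r_0=1/(9\psi\sqrt n)$ and
$$N(x)=\int_0^{r_0}\mathbf 1\big\{\|\nabla a_r(\Phi_r(x))\|\ge2r\big\}\,\frac{dr}r.$$
Then
$$\int N\,d\gamma\le2\operatorname{Tr}\Sigma\int_n^\infty e^{-u}\,\frac{du}u\le2e^{-n}\operatorname{Tr}\Sigma.$$
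The map $T$ is locally Lipschitz. By (1) and (2), for almost every $x$ with $N(x)\le1$,
$$\|\nabla T(x)\|\le r_0^{-1}\exp\big(r_0^2+N(x)\big)\le25\,\psi\sqrt n.$$
Markov's inequality for $N$ finishes the proof. ∎

## C Conclusion and future directions

Outside a small set of initial points, the Föllmer flow is a Lipschitz change of variables onto every log-concave measure. Its constant is at most a logarithmic multiple of the square root of the Poincaré constant. Three questions remain open.

- **The power of the logarithm.** Can $n$ be replaced by $\sqrt n$ in the Lipschitz constant of Theorem 3.6? Lemma 3.3 remains valid up to $\kappa r\asymp n^{-1/2}$. The loss comes from the factor $n!$ in Lemma 3.4.
- **Weak log-concavity.** Lemma 3.3 needs only a Poincaré inequality. Lemma 3.2 is applied about $n^2$ times, so an extension would need uniform Lipschitz bounds for the powers of $K_r^*K_r$.
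- **The Brenier map.** We do not know whether the optimal transport map satisfies an analogue of Theorem 3.6.
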